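# Infinite range column constrained ensembles: when is the whole spectrum Brownian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ real-symmetric matrices with zero column sums and independent, identically distributed off-diagonal elements. We compare the joint law of all their non-trivial eigenvalues with that of a Brownian (Rosenzweig–Porter) ensemble. For Gaussian elements, the two spectra can be coupled so that, with probability $1-O(N^{-1/9})$, they differ only by a rigid shift. For standardized sub-Gaussian elements that are lattice valued or have a bounded density, we find the limiting distribution of close pairs and triples of levels in the spectral tail, and show that it determines the law of the elements. Within this class, the equivalence therefore holds for Gaussian disorder only.

## I. INTRODUCTION

Real-symmetric matrices whose columns sum to zero arise as graph Laplacians, in impedance networks, and as Hamiltonians with a Goldstone mode. If the off-diagonal elements are centered, independent and identically distributed (i.i.d.), the diagonal elements are about $\sqrt N$ times larger but carry no randomness of their own. Shukla and Sadhukhan [1] called this the infinite range column constrained ensemble (CCE). From an approximate comparison of joint densities they proposed two equivalences. The first is between the Gaussian CCE and a Brownian ensemble (BE) [2,3], in which the large diagonal is independent of the other elements. The second is between Gaussian and bimodal disorder.

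Rigorous work has examined particular statistics. The level density is the free convolution of a Gaussian and a semicircle [4,5]. Huang and Landon [6] proved a local law and showed that the bulk correlations are those of the Gaussian orthogonal ensemble (GOE). Campbell, Luh and O'Rourke proved Poisson statistics for the extreme eigenvalues, first for Gaussian [7] and recently for all sub-Gaussian elements [8]. None of these limits detects the constraint or the law of the elements.

We ask whether any statistic can. Suppose an observer receives all eigenvalues of one matrix, except the trivial zero, with unlimited precision. Can the observer tell that the matrix obeyed a sum rule? Can the observer tell how its elements were distributed? These are questions about the total variation distance between spectra. Comparing the matrices does not settle them, since the laws of a CCE and a BE matrix are mutually singular.

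For Gaussian disorder we show that, asymptotically, the constraint affects only the center of mass of the spectrum (Theorem 1). The closest earlier comparison, Proposition 2.5 of [7], matches a fixed number of extreme eigenvalues approximately. Here all $N-1$ eigenvalues are matched exactly, up to a common shift. On the other hand, within the class of laws defined in section II, one spectrum distinguishes any two laws, however many moments they share (Theorems 2 and 3). Thus the first proposal of [1] holds in total variation, after a correction of its parameter and of the center of mass. The second fails, and the universality found in [6,8] does not extend to the whole spectrum.

The paper is organized as follows. Section II defines the ensembles. Section III proves an inequality which shows that a GOE perturbation hides fine rearrangements of a spectrum. Section IV applies it to Gaussian disorder, and section V treats general disorder. Section VI lists open questions. Two technical estimates are derived in the appendices.

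## II. DISTRIBUTION OF THE MATRIX ELEMENTS

Let $w_{ij}=w_{ji}$, $i<j$, be i.i.d. with law $\nu$. The CCE matrix is
$$H_{ij}=w_{ij}\quad(i\ne j),\qquad H_{ii}=d_i=-\sum_{j\ne i}w_{ij},$$
and $W$ denotes its off-diagonal part. A common non-zero column sum would only shift the spectrum.

We call $\nu$ **admissible** if it is sub-Gaussian with mean 0 and variance 1, and either has a bounded density or is supported on a coset of $h\mathbb Z$, with $h>0$ maximal. In the first case we set $h=0$ and write $\mathrm d_hx$ for Lebesgue measure. In the second, $\mathrm d_hx$ is $h$ times counting measure on $h\mathbb Z$.

The vector $\mathbf 1=(1,\dots,1)$ satisfies $H\mathbf 1=0$. Put $n=N-1$, and let $e\in\mathbb R^n$ be the ordered list of eigenvalues of $H$ on $\mathbf 1^\perp$. For a vector $x$ with average $\bar x$, write $x^\circ=x-\bar x\mathbf 1$.

The BE matrix $B$ is $n\times n$ and symmetric, with independent centered Gaussian elements of variance 1 off the diagonal and $N+2$ on it. Its ordered spectrum is $b$. In the notation of [1] the ratio of these variances is $2(1+\mu)$, so $\mu=N/2$. The value $\mu=N$ used there would give $N^{-2}\operatorname{Tr}B^2\to3$, whereas $N^{-2}\operatorname{Tr}H^2\to2$.

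Let $V$ be an $n\times n$ GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. Let $\xi_1,\dots,\xi_N,g$ be standard Gaussians, independent of each other and of $V$. Let the columns of $R$ be an orthonormal basis of $\mathbf 1^\perp$. For Gaussian $\nu$,
$$\frac{B}{\sqrt N}\overset{d}{=}\operatorname{diag}(\xi_1,\dots,\xi_n)+V,\qquad 
\frac{R^THR}{\sqrt N}\overset d=R^T\operatorname{diag}(\xi_1,\dots,\xi_N)R+V+\frac{g}{\sqrt N}.\tag{1}$$
The second identity is Proposition 2.10 of [6]. Indeed, on either side, the values of the quadratic form at $x,y\perp\mathbf 1$ have covariance $\sum_i x_i^2y_i^2+(2\langle x,y\rangle^2+|x|^2|y|^2)/N$.

Throughout, $\ell=\ln N$, $N$ is large, $\langle\cdot\rangle$ denotes expectation, and $d_{\rm TV}\in[0,1]$ is the total variation distance between laws. Constants $C$ may depend on $\nu$ and on a fixed test function.

## III. EFFECT OF A GOE PERTURBATION ON THE EIGENVALUE DISTRIBUTION

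For $x\in\mathbb R^n$, let $P_x$ be the law of the ordered spectrum of $\operatorname{diag}(x)+V$. Comparing the matrices gives $d_{\rm TV}(P_x,P_y)\le\sqrt N|x-y|$. This does not tend to zero when all levels move by about one spacing. For the eigenvalues alone, displacements that cancel locally cost much less.

**Lemma 1.** *Let $x,y\in\mathbb R^n$ and $v=y-x$. Partition the indices into blocks $I$, and let $\delta_I$ bound the diameters of $\{x_i\}_{i\in I}$ and $\{y_i\}_{i\in I}$. Then*
$$d_{\rm TV}(P_x,P_y)\le\Big[N\sum_I\frac1{|I|}\Big(\sum_{i\in I}v_i\Big)^2\Big]^{1/2}+\Big[N^2\sum_I\frac{\delta_I^2}{|I|}\sum_{i\in I}v_i^2\Big]^{1/2}.\tag{2}$$

*Proof.* Take a measurable $F$ with $|F|\le1$ and put $\Phi(M)=\langle F(\operatorname{spec}(M+V))\rangle$. This function of the symmetric matrix $M$ is smooth and orthogonally invariant. At $M=\operatorname{diag}(x)$, let $\Phi_i$ be its derivative in $M_{ii}$, and let $2\kappa_{ij}$ be its second derivative in the variable $M_{ij}=M_{ji}$. Differentiating the Gaussian density gives
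$$\Phi_i=\tfrac N2\langle FV_{ii}\rangle,\qquad\kappa_{ij}=\tfrac N2\langle F\,(NV_{ij}^2-1)\rangle .$$
The variables $\sqrt{N/2}\,V_{ii}$ and $(NV_{ij}^2-1)/\sqrt2$, $i<j$, are orthonormal. By Bessel's inequality,
$$\sum_i\Phi_i^2\le N/2,\qquad\sum_{i<j}\kappa_{ij}^2\le N^2/2.\tag{3}$$

Setting $M_{ij}=s$ moves the eigenvalues $x_i,x_j$ by $\pm s^2/(x_i-x_j)+O(s^4)$. Since $\Phi$ depends only on the eigenvalues,
$$\Phi_i-\Phi_j=\kappa_{ij}(x_i-x_j),$$
and this extends by continuity to $x_i=x_j$. It is the second order formula behind Dyson's Brownian motion [3]; see also [9]. If $\bar\Phi_I$ is the average of $\Phi_i$ over a block, it follows that
$$\sum_{i\in I}(\Phi_i-\bar\Phi_I)^2=\frac1{|I|}\sum_{i<j\in I}(\Phi_i-\Phi_j)^2\le\frac{\delta_I^2}{|I|}\sum_{i<j\in I}\kappa_{ij}^2 .$$

Now write $\Phi_i=\bar\Phi_I+(\Phi_i-\bar\Phi_I)$. By Cauchy–Schwarz and (3), $|\sum_iv_i\Phi_i|$ is at most the right side of (2). The same holds at every point of the segment from $x$ to $y$, where the block diameters remain at most $\delta_I$. Integrating along the segment and taking the supremum over $F$ proves the lemma. ∎

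## IV. GAUSSIAN DISORDER: MAPPING TO THE BROWNIAN ENSEMBLE

**Theorem 1.** *Let $\nu$ be standard Gaussian, and let $g$ be a standard Gaussian independent of $B$. Then*
$$d_{\rm TV}(e,\;b+g\mathbf 1)=O(N^{-1/9}).\tag{4}$$
*Consequently $d_{\rm TV}(e^\circ,b^\circ)=O(N^{-1/9})$, while*
$$d_{\rm TV}(e,b)\longrightarrow\operatorname{erf}\sqrt{\ln2}-\operatorname{erf}\sqrt{\tfrac12\ln2}=0.166\ldots\tag{5}$$

In particular, $H$ and $B$ can be coupled so that all their level spacings are equal with probability $1-O(N^{-1/9})$.

The eigenvalues $c_1<\dots<c_n$ of $R^T\operatorname{diag}(\xi)R$ are the zeros of
$$m_N(z)=\frac1N\sum_{i=1}^N\frac1{\xi_i-z},$$
one in each gap between the $\xi_i$. Let $x_1<\dots<x_n$ be the ordered values of $\xi_1,\dots,\xi_n$. By (1), we must compare $\langle P_c\rangle$ with $\langle P_x\rangle$. The randomness of $x$ will absorb the smooth part of $c-x$, and Lemma 1 will handle the rest.

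Put $\epsilon=N^{-1/4}$, and let $\varphi$ and $\gamma$ be the standard Gaussian density and measure. We first replace $\xi_N$ by an independent variable uniform on $[-\epsilon,\epsilon]$. The likelihood ratio of the unordered sample is $N^{-1}\sum_i1_{|\xi_i|\le\epsilon}/(2\epsilon\varphi(\xi_i))$, which has variance at most $C/(N\epsilon)$. The replacement therefore costs at most $C(N\epsilon)^{-1/2}$ in total variation.

### A. Behavior for a single diagonal

By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability $1-O(1/N)$ we have $\max_i|\xi_i|\le3\sqrt\ell$, and the number $\#U$ of points $\xi_i$ in every interval $U$ satisfies
$$\tfrac12N\gamma(U)-C\ell\le\#U\le2N\gamma(U)+C\ell,\qquad|\#U-N\gamma(U)|\le C\sqrt{N\ell}.\tag{6}$$
In this subsection we fix such a sample.

**Individual displacements.** Of the two ends of the gap containing $c_j$, the point $x_j$ is the one farther from $\xi_N$. We claim that
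$$|c_j-x_j|\le C\ell^4/N\quad\text{for all }j.\tag{7}$$
By symmetry, consider a gap to the right of $\xi_N$ and put $r=x_j-c_j$. If $\varphi(x_j)\ge\ell^{-3}$, the lower bound in (6) shows that the whole gap has length at most $C\ell^4/N$.

Otherwise $x_j\ge1$, at least $N/2$ points lie to the left of $c_j$, and $\#[x_j,x_j+t]\le C\ell+2N\ell^{-3}\min(t,1)$. If $r\ge1/N$, the equation $m_N(c_j)=0$ gives
$$\frac N{12\sqrt\ell}\le\sum_{\xi_i<c_j}\frac1{c_j-\xi_i}=\int_0^\infty\frac{\#[x_j,x_j+t]}{(r+t)^2}\,\mathrm dt\le\frac{C\ell}r+\frac{CN}{\ell^2}.$$
Hence $r\le C\ell^{3/2}/N$, which proves (7).

**Averaged displacements.** We use the Markov–Krein description of interlacing sequences [10]. Let $m(z)=\int\varphi(t)(t-z)^{-1}\mathrm dt$, and define for real $u$
$$\sigma_N(u)=\tfrac1\pi\arg m_N(u+\mathrm i0)-1_{u>\xi_N},\qquad\sigma(u)=\tfrac1\pi\arg m(u+\mathrm i0)-1_{u>0}.$$
The function $\sigma_N$ equals the sign of $c_j-x_j$ between $x_j$ and $c_j$, and vanishes outside these disjoint segments. By (7), for every interval $U$,
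$$\sum_{x_j\in U}(c_j-x_j)=\int_U\sigma_N+O(\ell^4/N).\tag{8}$$

On the closed upper half-plane $m$ is continuous and non-zero, and $zm(z)\to-1$ at infinity. Thus $1/|m(z)|\le C(1+|z|)$. Integration by parts and (6) give $|m_N-m|\le C\sqrt{\ell/N}/\operatorname{Im}z$. Therefore $\Theta=\log(m_N/m)$ satisfies
$$|\Theta(z)|\le\frac{C\ell}{\sqrt N\operatorname{Im}z}\qquad\text{for }|\operatorname{Re}z|\le3\sqrt\ell,\quad\eta:=\frac{\ell^2}{\sqrt N}\le\operatorname{Im}z\le1 .$$

Let $U$ be an interval of length at most 1 inside $\{\epsilon\le|u|\le3\sqrt\ell\}$. Moving the contour up to $\operatorname{Im}z=1$ gives $|\int_U\Theta(u+\mathrm i\eta)\,\mathrm du|\le C\ell^2/\sqrt N$.

The harmonic function $\operatorname{Im}\Theta$ is bounded by $\pi$, so it is the Poisson integral of its boundary values. On $U$ these equal $\pi(\sigma_N-\sigma)$. Poisson smoothing at height $\eta$ changes $1_U$ by at most $C\eta\ell$ in $L^1$. Together with (8), this yields
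$$\sum_{x_j\in U}(c_j-x_j)=\int_U\sigma+O(\ell^3/\sqrt N).\tag{9}$$

### B. Distribution of the eigenvalues

The identity $m'=-1-zm$ gives $\sigma'=\varphi/|m|^2\le C(1+u^2)\varphi$ for $u\neq0$. Since $\sigma(\pm\infty)=0$, we also have $|\sigma|\le C(1+|u|)\varphi$.

Let $\chi$ be a smooth cutoff that equals 1 for $\epsilon\le|u|\le3\sqrt\ell$ and vanishes for $|u|\le\epsilon/2$ and $|u|\ge4\sqrt\ell$. It can be chosen so that $\zeta=\chi\sigma/\varphi$ obeys
$$|\zeta|\le C(1+|u|),\qquad|\zeta'|\le C(1+u^2)+C\epsilon^{-1}1_{|u|\le\epsilon}.$$
Then $S(u)=u+\zeta(u)/N$ is an increasing diffeomorphism. Put $y_j=S(x_j)$.

**Comparison of $y$ with $x$.** Since $\int u\zeta\,\mathrm d\gamma=\int\zeta'\,\mathrm d\gamma$, the relative entropy of $S(\xi_1)$ with respect to $\xi_1$ is
$$\int\Big[\frac{u\zeta}N+\frac{\zeta^2}{2N^2}-\ln\Big(1+\frac{\zeta'}N\Big)\Big]\mathrm d\gamma\le\frac C{N^2\epsilon}.$$
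Pinsker's inequality for $n$ independent points gives $d_{\rm TV}(x,y)\le C(N\epsilon)^{-1/2}$.

**Comparison of $c$ with $y$.** Fix a sample as in subsection A and put $v=c-y$. By (7), $|v_j|\le C\ell^4/N$.

Consider the intervals $U=[r\epsilon,(r+1)\epsilon)$, with integer $r\ne0,-1$, throughout which $\varphi\ge\epsilon$. Each defines a block $I=\{j:x_j\in U\}$. There are at most $C\sqrt\ell/\epsilon$ such blocks, each with $|I|\ge N\epsilon^2/3$ and $\delta_I\le2\epsilon$. At most $CN\epsilon$ indices remain. We make them singleton blocks, with $\delta_I=0$.

By (6) and integration by parts, $N^{-1}\sum_{x_j\in U}\zeta(x_j)=\int_U\sigma+O(\ell^2/\sqrt N)$. This cancels the main term of (9), so $|\sum_{j\in I}v_j|\le C\ell^3/\sqrt N$ for each interval block. Lemma 1 now gives
$$d_{\rm TV}(P_c,P_y)\le C\Big[\frac{\ell^{7}}{N\epsilon^3}+\ell^8\epsilon\Big]^{1/2}+C\big[\ell^9\epsilon\big]^{1/2}\le C\ell^5N^{-1/8}.$$
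We average over the sample, and add the two errors $C(N\epsilon)^{-1/2}$ and the exceptional probability $O(1/N)$. In view of (1), this proves (4).

Finally, $\bar b=\operatorname{Tr}B/n$ is Gaussian with variance $(N+2)/n\to1$. It is independent of the traceless part of $B$, and hence of $b^\circ$. So $d_{\rm TV}(b+g\mathbf 1,b)$ tends to the distance between centered Gaussians of variances 2 and 1. Their densities cross at $\pm\sqrt{2\ln2}$, which gives (5). ∎

## V. GENERAL DISORDER: SPECTRAL FLUCTUATIONS IN THE TAIL

We now look at energies between the bulk and the extreme eigenvalues. There the levels are sparse, but close pairs and triples are still numerous. Describing such groups by small submatrices is a standard idea in perturbative treatments of the BE [11]. For the CCE it needs justification, because $W$ has norm of order $\sqrt N$ and determines the diagonal.

Define
$$\rho(y)=\sqrt{\frac N{2\pi}}\,\mathrm e^{-y^2/2N},\qquad a=\sqrt{1.3\,N\ell},\qquad E_0=a+\frac Na,$$
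$$Z_k=\int_a^\infty\rho(y)^k\,\mathrm dy\asymp\frac{N^{1/2-0.15k}}{\sqrt\ell}.$$
Thus $Z_2,Z_3\to\infty$ and $Z_4\to0$.

A **test function** is a continuous symmetric function on $\mathbb R^k$ that is invariant under common shifts and vanishes when the diameter of its arguments is large enough. Let $W_k$ be a symmetric $k\times k$ matrix with zero diagonal and i.i.d. off-diagonal elements of law $\nu$.

**Theorem 2.** *Let $\nu$ be admissible, $k\in\{2,3\}$, and $f$ a test function. Then, in probability,*
$$\frac1{Z_k}\sum f(e_{j_1},\dots,e_{j_k})\longrightarrow\mathcal M_k(f):=\int\big\langle f\big(\operatorname{spec}[\operatorname{diag}(0,x_2,\dots,x_k)+W_k]\big)\big\rangle\prod_{i=2}^k\mathrm d_hx_i,\tag{10}$$
*where the sum is over ordered tuples of distinct indices with all $e^\circ_{j_i}>E_0$.*

Fix $C_0$ so large that the event

(a) $|w_{ij}|\le C_0\sqrt\ell$ and $|d_i|\le C_0\sqrt{N\ell}$ for all $i,j$

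fails with probability at most $N^{-10}$. This probability is negligible in all moment calculations below.

Condition on the elements $w_{ij}$ joining at most six given sites, with values bounded as in (a). The $d_i$ of these sites are then independent. As shown in appendix A, each has density
$$(1+o(1))\,\rho(y)/N,\qquad\text{uniformly for }|y|\le C_0\sqrt{N\ell}.\tag{11}$$
In the lattice case, the density refers to $\mathrm d_hy$ translated to a coset common to all sites.

### A. Behavior for a single matrix

Put $\Delta=\ell^{1/4}\sqrt N$ and $L=\ell^2$. Call site $i$ *high* if $d_i\ge a-3\Delta$. With probability $1-o(1)$ we have (a) and also:

(b) $\|W\|\le C\sqrt N$ and $|\bar e|\le\ell$;

(c) at most $N\exp(-\sqrt\ell/C)$ sites have $|d_i|>\Delta$;

(d) no interval of length $30L$ contains the $d_i$ of four high sites.

Here (b) follows from the standard norm bound [12] and $\langle\bar e^2\rangle\le3$, and (c) from Markov's inequality. By (11), the expected number of quadruples violating (d) is at most $N^{-0.1+o(1)}$.

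For a set $J$ of sites, let $H^{(J)}$ be $H$ with the rows and columns in $J$ deleted. As in [6,8], let $\tilde H$ be the column constrained matrix built from the elements joining the remaining sites. It is independent of the vectors $w_i=(w_{il})_{l\notin J}$, $i\in J$. For
$$E\in\mathcal I=[a-\Delta,\;2C_0\sqrt{N\ell}\,],\qquad z=E+\mathrm i\ell,$$
let $G,G^{(J)},\tilde G$ be the resolvents of $H,H^{(J)},\tilde H$ at $z$, with $G=(H-z)^{-1}$. Put $T=\operatorname{Tr}G$ and $A(E)=E+\operatorname{Re}T$.

Appendix B shows that, with probability $1-o(1)$, the following hold uniformly for $E\in\mathcal I$, $|J|\le3$, $i,j\in J$ and $l\notin J$:
$$A(E)=E-(1+o(1))N/E,\qquad A'(E)=1+O(1/\ell),\tag{12}$$
$$\operatorname{Im}G^{(J)}_{ll}\le C\ell\,(d_l-A(E))^{-2},\tag{13}$$
$$\|\tilde G\|_{\rm HS}^2+\|G^{(J)}w_i\|^2\le C/\ell,\qquad|w_i^TG^{(J)}w_j-\delta_{ij}T|\le C,\tag{14}$$
$$|\operatorname{Tr}\tilde G-T|+|w_i^T(G^{(J)}-\tilde G)w_j|\le C\ell^{-1/2}.\tag{15}$$
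Let $\Omega$ be the event that (a)–(d) and (12)–(15) hold. We work on $\Omega$ for the rest of this subsection.

**Each eigenvalue has a nearby site.** If $H^{(J)}$, with $|J|\le3$, has an eigenvalue $E\in\mathcal I$, then
$$|d_l-A(E)|\le L\quad\text{for some high site }l\notin J.\tag{16}$$
Suppose not, and let $O$ be a unit eigenvector, extended by zero on $J$. Since $O_l^2\le\ell\operatorname{Im}G^{(J)}_{ll}$, its weight on high sites is at most $C\ell^2/L^2$, by (13) and (d). On the other sites, $(E-d_l)O_l=(WO)_l$ and $E-d_l\ge2\Delta$, so its weight there is at most $C\ell^{-1/2}$. The total weight is less than 1, a contradiction.

**Reduction to clusters.** Divide the high sites into *clusters* by cutting the ordered $d_i$ at every gap longer than $10L$. By (d), each cluster has at most three sites. Retain those with all $d_i\ge a-\sqrt{N/\ell}$. For a retained cluster $J$ define
$$\mathcal I_J=\{E\in\mathcal I:\ \min_Jd_i-2L\le A(E)\le\max_Jd_i+2L\}.$$
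By (12), these intervals are at distance at least $L$ from each other and from the ends of $\mathcal I$. Also,
$$A(E_0+\bar e)=a+o(\sqrt{N/\ell}).\tag{17}$$
By (a), (b) and (16) with $J=\emptyset$, every eigenvalue counted in (10) therefore lies in some $\mathcal I_J$.

By (16) again, $H^{(J)}$ has no eigenvalue within $L$ of $\mathcal I_J$. On $\mathcal I_J$ we can thus define the self-energy matrix
$$\Sigma_{ij}(E)=w_i^T(H^{(J)}-E)^{-1}w_j,\qquad i,j\in J.$$
For $|t|\ge L$, both $t^{-2}$ and $|t^{-1}-\operatorname{Re}(t-\mathrm i\ell)^{-1}|$ are at most $2/(t^2+\ell^2)$. The spectral theorem and (14) give
$$0\le\Sigma'(E)\le C/\ell,\qquad\Sigma_{ij}(E)=\operatorname{Re}\,w_i^TG^{(J)}w_j+O(1/\ell).\tag{18}$$

Let $H_J$ be the principal submatrix on $J$, and let $\lambda_j(\cdot)$ denote ordered eigenvalues. By (14) and (18), the Schur complement satisfies
$$H_J-E-\Sigma(E)=H_J-A(E)+O(1).$$
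Its eigenvalues decrease strictly in $E$. By (a), they are positive at the left end of $\mathcal I_J$ and negative at the right end. Hence $H$ has exactly $|J|$ eigenvalues $e_{J,j}$ in $\mathcal I_J$, and
$$e_{J,j}=\lambda_j\big(H_J-\Sigma(e_{J,j})\big),\qquad A(e_{J,j})=\lambda_j(H_J)+O(1).\tag{19}$$

### B. Distribution of close pairs and triples

Call a set $J$ of $k$ sites *close* if its $d_i$ lie in $[a-\sqrt{N/\ell},\,C_0\sqrt{N\ell}]$ and the spectrum of $H_J$ has diameter at most $C_1$. By (12) and (19), we can choose $C_1$ so that, on $\Omega$, a retained $k$-site cluster is close whenever $f(e_{J,1},\dots,e_{J,k})$ or $f(\operatorname{spec}H_J)$ is non-zero. By (11), the expected number of close sets is $O(Z_k)$.

**The self-energy is almost scalar.** Let $\mathcal F_J$ be the $\sigma$-field generated by $\tilde H$ and $H_J$. Let $E_J$ be the smallest solution in $\mathcal I$ of
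$$E+\operatorname{Re}\operatorname{Tr}\tilde G(E+\mathrm i\ell)=\max_Jd_i,$$
and put $K=\operatorname{Re}\tilde G(E_J+\mathrm i\ell)$. Both are $\mathcal F_J$-measurable.

Let $X_J$ be the distance, in operator norm, from the matrix $(w_i^TKw_j)_{i,j\in J}$ to the multiples of the identity. Set $X_J=0$ if $E_J$ does not exist or if $\|K\|^2_{\rm HS}$ exceeds the bound in (14). On $\Omega$, neither exception occurs for a close set. Appendix A shows that
$$\langle X_J\mid\mathcal F_J\rangle\le C\ell^{-1/2}\quad\text{when }J\text{ is close}.\tag{20}$$

For a close cluster on $\Omega$, equations (12), (15) and (19) give $|e_{J,j}-E_J|\le C$. By (15) and (18), $\Sigma(e_{J,j})$ is then within $C\ell^{-1/2}$ of the matrix defining $X_J$. Weyl's inequality yields
$$e_{J,j}=\lambda_j(H_J)-s_J+O(X_J+\ell^{-1/2}),\tag{21}$$
with a shift $s_J$ that does not depend on $j$.

**Replacing eigenvalues by submatrices.** Let
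$$Y=\sum_{i_1,\dots,i_k\ \text{distinct}}1_{d_{i_1}>a}\,f(\operatorname{spec}H_{\{i_1,\dots,i_k\}}).$$
On $\Omega$, each non-zero term of $Y$, or of the sum in (10), comes from a single retained cluster. The two sums differ in three ways.

1. For $k=2$, a pair may belong to a three-site cluster. By (11), the expected number of these clusters is $O(L^2Z_3)=o(Z_2)$.
2. The two thresholds may treat a close set differently. By (17) and (19), its $d_i$ then lie within $o(\sqrt{N/\ell})$ of $a$. The expected number of such sets is $o(Z_k)$.
3. The arguments of $f$ differ as in (21). Since $f$ is bounded, uniformly continuous and shift invariant, (20) makes the expected total error $o(Z_k)$.

It remains to show that $Y/Z_k\to\mathcal M_k(f)$. Since $\rho(y+O(1))=(1+o(1))\rho(y)$ in the relevant range, (11) gives $\langle Y\rangle=Z_k(\mathcal M_k(f)+o(1))$.

In $\langle Y^2\rangle$, disjoint tuples contribute $Z_k^2(\mathcal M_k(f)^2+o(1))$, by (11) for $2k$ sites. Overlapping tuples involve $r$ sites, $k\le r<2k$, whose $d_i$ are within a bounded distance of each other. They contribute $O(Z_r)=o(Z_k^2)$. Chebyshev's inequality completes the proof of Theorem 2. ∎

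### C. Dependence on the type of disorder

For $k=2$, the spacing on the right side of (10) is $s=\sqrt{x^2+4w^2}$, where $x$ is weighted by $\mathrm d_hx$ and $w$ has law $\nu$.

**Case I: Gaussian elements.** The limiting spacing measure has a density proportional to $s\,\mathrm e^{-s^2/16}I_0(s^2/16)$, with $I_0$ the modified Bessel function. This is the known weak coupling form for the BE [11].

**Case II: bimodal elements $w=\pm1$.** Here $h=2$, and the limiting measure is concentrated on
$$s=2\sqrt{1+j^2},\qquad j=0,1,2,\dots$$
The short spacings in the tail are thus asymptotically quantized.

More generally, pairs and triples together determine $\nu$.

**Theorem 3.** *For two different admissible laws, the total variation distance between the corresponding centered spectra $e^\circ$ tends to 1. In particular, for admissible $\nu$,*
$$\lim_{N\to\infty}d_{\rm TV}(e^\circ,b^\circ)=\begin{cases}0&\text{if }\nu\text{ is Gaussian},\\1&\text{otherwise}.\end{cases}$$

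*Proof.* The left side of (10) is a function of $e^\circ$ whose definition does not involve $\nu$. So it suffices to show that $\mathcal M_2$ and $\mathcal M_3$ determine $\nu$. They are Radon measures on spectra modulo shifts, so their values on test functions determine their values on all integrable functions.

For $k=2$ and $t>0$,
$$\mathcal M_2\big(\mathrm e^{-t|\lambda^\circ|^2}\big)=\vartheta_h(t)\,\langle\mathrm e^{-2tw^2}\rangle,\qquad\vartheta_h(t)=\int\mathrm e^{-tx^2/2}\,\mathrm d_hx.$$
By Poisson summation, $\vartheta_h(t)=\sqrt{2\pi/t}\,(1+O(t^p))$ as $t\to0$, for every $p$ and every $h$. The expansion at $t=0$ therefore gives all even moments of $\nu$. As $\nu$ is sub-Gaussian, these determine the law of $|w|$. This in turn determines $\vartheta_h$, and hence $h=\vartheta_h(\infty)$.

For $k=3$, the trace of $(\operatorname{diag}(x^\circ)+W_3)^3$ is $6w_{12}w_{13}w_{23}$ plus terms odd in $x$. Hence
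$$\mathcal M_3\Big(\sum_j(\lambda_j^\circ)^3\,\mathrm e^{-t|\lambda^\circ|^2}\Big)=6\,\langle w\,\mathrm e^{-2tw^2}\rangle^3\int\mathrm e^{-t|x^\circ|^2}\,\mathrm d_hx_2\,\mathrm d_hx_3 .$$
The last integral is positive and is known once $h$ is. We thus recover $\langle w\,\mathrm e^{-2tw^2}\rangle$, then all odd moments, and so $\nu$. The final assertion follows from Theorem 1. ∎

## VI. CONCLUSION

For infinite range Gaussian disorder, the centered spectra of the column constrained and Brownian ensembles are asymptotically indistinguishable. Every distributional limit theorem for one therefore holds for the other, at any position in the spectrum and on any scale. For admissible non-Gaussian disorder this fails, because close pairs and triples in the tail retain the whole law of the matrix elements. These levels lie outside both the bulk treated in [6] and the extreme edge treated in [7,8].

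We have not optimized the exponent $1/9$. It is also open whether the bulk part of the spectrum, taken alone, is universal in total variation for smooth symmetric laws $\nu$. Finally, the nearest-neighbor ensembles of [1] have no GOE component of the kind in (1), so their comparison with unconstrained ensembles needs a different method.

## APPENDIX A: DERIVATION OF EQS. (11) AND (20)

Let $\psi(\theta)=\ln\langle\mathrm e^{\theta w}\rangle$ and $\nu_\theta(\mathrm dw)=\mathrm e^{\theta w-\psi(\theta)}\nu(\mathrm dw)$. Let $p_r^\theta$ be the density of a sum of $r$ independent $\nu_\theta$ variables, with respect to $\mathrm d_hy$ on the appropriate coset. The local central limit theorem [13] states that
$$\sup_y\Big|\sqrt{2\pi r\psi''(\theta)}\;p_r^\theta(y)-\exp\Big(-\frac{(y-r\psi'(\theta))^2}{2r\psi''(\theta)}\Big)\Big|\to0 .$$
Its Fourier proof is uniform for small $|\theta|$. Indeed, the third absolute moments are bounded, and the characteristic function of $\nu_\theta$ converges uniformly to that of $\nu$ as $\theta\to0$. In the continuous case the densities are also bounded in $L^2$.

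For $r=N-O(1)$ and $|y|\le C\sqrt{N\ell}$, choose $\theta$ with $r\psi'(\theta)=y$. Then
$$p_r^0(y)=\mathrm e^{r\psi(\theta)-\theta y}p_r^\theta(y),\qquad r\psi(\theta)-\theta y=-\frac{y^2}{2r}+O\Big(\frac{|y|^3}{r^2}\Big).$$
This proves (11), since a shift of $y$ by $O(\sqrt\ell)$ changes $\rho(y)$ by a factor $1+o(1)$.

Given that the sum equals $y$, the law of the summands is the same under $\nu$ and $\nu_\theta$. The conditional law of any $r'\le3r/4$ of them therefore has density
$$p^\theta_{r-r'}\Big(y-\sum_{l\le r'}w_l\Big)\Big/p_r^\theta(y)\le C\tag{A1}$$
with respect to $\nu_\theta^{\otimes r'}$.

Now let $J$ be close and $r=N-k$. Given $\mathcal F_J$, the vectors $w_i$ are independent, and each is conditioned only on its sum $y_i$. We have $|y_i|\le C\sqrt{N\ell}$ and $|y_i-y_j|\le C$. Let $\theta_i$ be the corresponding tilts, and write $w_i=(y_i/r)\mathbf 1+v_i$, so that $v_i\perp\mathbf 1$. The sum rule for $\tilde H$ gives $K\mathbf 1=-\operatorname{Re}(1/z)\mathbf 1$. Hence
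$$w_i^TKw_j=v_i^TKv_j+O(\ell/\sqrt N).$$

Split the coordinates into three nearly equal groups, and $K$ into the corresponding nine blocks. The contribution of one block to $v_i^TKv_j$ involves at most $3r/4$ coordinates of each vector. Under the tilted product laws these coordinates are independent and centered, with bounded fourth moments. So the contribution has variance at most $C\|K\|_{\rm HS}^2$ under those laws. Applying (A1) to each block and summing gives
$$\big\langle|v_i^TKv_j-\delta_{ij}\psi''(\theta_i)\operatorname{Tr}K|^2\bigm|\mathcal F_J\big\rangle\le C\|K\|_{\rm HS}^2\le C/\ell .$$
Finally, $|\psi''(\theta_i)-\psi''(\theta_j)|\le C/N$ and $|\operatorname{Tr}K|\le\sqrt N\|K\|_{\rm HS}$. The diagonal terms $\psi''(\theta_i)\operatorname{Tr}K$ thus agree up to $O(N^{-1/2})$, and (20) follows.

## APPENDIX B: DERIVATION OF EQS. (12)–(15)

We use the Hanson–Wright inequality and its corollary for norms [14]. Let $w$ have independent standardized sub-Gaussian coordinates, and let $M$ be a fixed matrix. With probability at least $1-N^{-20}$,
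$$|w^TMw-\operatorname{Tr}M|\le C(\sqrt\ell\,\|M\|_{\rm HS}+\ell\|M\|),\qquad\|Mw\|\le\|M\|_{\rm HS}+C\sqrt\ell\,\|M\|.$$
Bilinear forms in two independent vectors are covered by concatenating the vectors.

Apply this to $\tilde G$, for which $\|\tilde G\|\le1/\ell$. Take a union bound over $1\le|J|\le4$ and a grid of mesh $N^{-2}$ in $\mathcal I$. On (a), the quantities involved have Lipschitz constant at most $CN$ in $E$. So with probability $1-o(1)$, for all such $J$, all $i,j\in J$ and all $E\in\mathcal I$,
$$|w_i^T\tilde Gw_j-\delta_{ij}\operatorname{Tr}\tilde G|\le C(\sqrt\ell\,\|\tilde G\|_{\rm HS}+1),\qquad\|\tilde Gw_i\|\le\|\tilde G\|_{\rm HS}+C\ell^{-1/2}.\tag{B1}$$
The rest of the argument is deterministic, given (a)–(d) and (B1).

We have $H^{(J)}=\tilde H-\Gamma$, where $\Gamma$ is diagonal and $\|\Gamma\|\le C\sqrt\ell$. Thus
$$G^{(J)}-\tilde G=G^{(J)}\Gamma\tilde G=\tilde G\Gamma G^{(J)},$$
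and $\|G^{(J)}v\|$ and $\|\tilde Gv\|$ agree within a factor 2 for every $v$. Interlacing gives $|\operatorname{Tr}G^{(J)}-T|\le C/\ell$. For each of these resolvents, the squared Hilbert–Schmidt norm is $\ell^{-1}$ times the imaginary part of the trace. With $q^2=(1+\operatorname{Im}T)/\ell$, we obtain
$$\begin{gathered}\|\tilde G\|_{\rm HS}+\|G^{(J)}w_i\|\le Cq,\\ |\operatorname{Tr}\tilde G-T|+|w_i^T(G^{(J)}-\tilde G)w_j|\le C\sqrt\ell\,q^2,\\ |w_i^TG^{(J)}w_j-\delta_{ij}T|\le C\sqrt\ell\,(q+q^2).\end{gathered}\tag{B2}$$

Put $\omega=z+T$ and $Q_l=(d_l-\omega)^{-1}$. Since $\operatorname{Im}\omega=\ell+\operatorname{Im}T$, the last bound in (B2) is at most $C\ell^{-1/2}\operatorname{Im}\omega$. Apply it to $J\cup\{l\}$ in the Schur complement formula. For $|J|\le3$ and $l\notin J$, this gives
$$G^{(J)}_{ll}=(1+o(1))Q_l,\qquad\operatorname{Im}G^{(J)}_{ll}=(1+o(1))|Q_l|^2\operatorname{Im}\omega.\tag{B3}$$
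Summing over $l$ with $J=\emptyset$ yields
$$\operatorname{Im}T=(1+o(1))(\ell+\operatorname{Im}T)\sum_l|Q_l|^2.\tag{B4}$$
Hence $\sum_l|Q_l|^2\le2$. By Cauchy–Schwarz, $|T|\le3\sqrt N$, and so $\operatorname{Re}\omega\ge a-2\Delta$.

The sites now fall into three classes.

1. The $N(1-o(1))$ sites with $|d_l|\le\Delta$ have $Q_l=-(1+o(1))/E$.
2. By (d), the high sites contribute at most $C$ to $\sum|Q_l|$ and at most $C/\ell^2$ to $\sum|Q_l|^2$.
3. The remaining sites have $|Q_l|\le1/\Delta$, and (c) bounds their number.

Adding these contributions gives $T=-(1+o(1))N/E$ and $\sum_l|Q_l|^2\le C/\ell$. Then (B4) gives $\operatorname{Im}T\le C$, that is, $q^2\le C/\ell$.

Equations (14) and (15) now follow from (B2), and (13) from (B3). Finally, $|A'(E)-1|\le\|G\|_{\rm HS}^2\le C/\ell$, which completes (12).
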